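\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\need}{\mathit{Need}}
\newcommand{\NP}{\mathcal{NP}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A short counting proof that the greedy rule approximates
Dodgson scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Covey and Homan's theorem that a greedy rule
approximates the Dodgson score to within a factor of $\ln m+1$, where $m$ is
the number of candidates. The proof yields the sharper factor
$H_{m-1}=1+\frac12+\cdots+\frac1{m-1}$, which Caragiannis et al.\ obtained by
linear programming duality. Divide the number of swaps that an optimal solution
makes in each vote by $1,2,\ldots,m-1$, and sort all the quotients. When $D$
pairwise votes remain to be won, the greedy rule pays at most the $D$th largest
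quotient for each vote it wins. Adding up the quotients finishes the proof.
We also show that the analogous guarantee that Covey and Homan state for the
deletion version of Young's score is false: that greedy rule has unbounded
ratio on ten candidates.
\end{abstract}

\section{Introduction}
A candidate who beats every opponent in a pairwise majority vote is called a
Condorcet winner. Some elections have none, and then one may score each
candidate by how much the votes must be edited to make it one. Dodgson's rule
counts swaps of adjacent candidates in the voters' rankings. Young's rule, in
its minimization version, counts deleted voters.

Dodgson scores are $\NP$-hard to compute~\cite{BTT}. Covey and Homan~\cite{CH}
proposed to approximate them greedily: keep raising the candidate in one
ranking at a time, always choosing the move that spends the fewest swaps per
needed pairwise vote gained. Their main theorem says that, with $m$ candidates,
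this uses at most $\ln m+1$ times the optimal number of swaps.

An example shows both the rule and our way of analyzing it. Let us score $c$ in
the profile
\begin{gather*}
a>_1 d>_1 e>_1 c>_1 b>_1 f\\
a>_2 b>_2 f>_2 c>_2 d>_2 e\\
b>_3 c>_3 a>_3 d>_3 e>_3 f.
\end{gather*}
Here $c$ needs two more pairwise votes, one against $a$ and one against $b$.
The optimal solution raises $c$ three places in the second ranking. The greedy
rule instead passes $b$ in the third ranking, for one swap, and must then spend
three swaps to pass $a$. Dividing the optimal solution's three swaps by
$1,2,3,\ldots$ gives the quotients $3,\frac32,1,\ldots$. With two votes still
needed, the greedy rule paid $1$, which is at most the second quotient. With
one vote still needed it paid $3$, which is at most the first.

In this paper we show that the same comparison holds in every election, once
the quotients of all the voters are merged into one sorted list. The list sums
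to $H_{m-1}=\sum_{k=1}^{m-1}1/k$ times the Dodgson score, so the theorem
follows. The proof is self-contained and allows any tie-breaking.

\subsection*{Related work}
We know of two earlier proofs. Covey and Homan~\cite{CH} put an optimal
solution in a normal form, match its deficit reductions to those of the greedy
solution by a constrained permutation, and compare matched pairs, voter by
voter, in the order of the greedy run. Caragiannis et al.~\cite{CCF} prove the
factor $H_{m-1}$ by dual fitting, adapting Rajagopalan and Vazirani's analysis
of constrained set multicover~\cite{RV}. That proof writes down a linear
program and its dual, builds a dual solution from the prices paid over the
whole run, and verifies its value and its feasibility. The factor $H_{m-1}$ is
thus not new.

Dijkstra, Zverovich, and Gagarin~\cite{DZG} recently gave a direct analysis of
the greedy algorithm for another multicover problem, $k$-tuple domination. It
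avoids linear programs, but it still assigns a price to each pair of an element
and a set containing it, shows that prices rise over time, and bounds a
telescoping sum for each set. All of these arguments relate different rounds of
the algorithm to one another. Ours bounds each round by itself, and so needs no
matching, no dual solution, and no monotonicity of prices.

The ingredients have classical sources. The textbook analysis of greedy set
cover~\cite[Chapter~2]{Vaz} also treats each round by itself, bounding the
price by $\mathrm{OPT}/D$ when $D$ elements remain. Here that would give a
factor that grows with the number of voters, and our proof is a refinement of
that argument. The quotients of a set's cost by $1,2,\ldots$ underlie
Chv\'atal's harmonic bound~\cite{Chv}, which Wolsey~\cite{Wol} extended to
submodular cover. Lov\'asz~\cite{Lov} bounds the number of uncovered elements
in terms of the current greedy gain. The merged list of quotients is the one
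used in D'Hondt's apportionment method. What we contribute is the comparison of
each round with that list. We have not seen it elsewhere, although it is
elementary enough that it may be known for set cover.

As for Young's rule, Bui et al.~\cite{BCLN} show that, unless
$\mathcal{P}=\NP$, no polynomial-time algorithm finds an approximately smallest
set of voters whose deletion makes a candidate a strict Condorcet winner,
because it is hard to decide whether any such set exists. Our counterexample
concerns only the greedy rule, but it is unconditional and also covers weak
Condorcet winners.

\section{Definitions}
\subsection{Elections}
There are $n\ge1$ voters and $m\ge2$ candidates. A \emph{profile}
$P=\langle >_1,\ldots,>_n\rangle$ lists each voter's total ranking of the
candidates. We fix the candidate $c$ to be scored and call the others
\emph{opponents}. The \emph{lead} of an opponent $d$ is
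\[
|\{i : d>_i c\}|-|\{i : c>_i d\}|.
\]
Under the \emph{strict} convention, $d$ is \emph{live} if its lead is
nonnegative. Under the \emph{weak} convention, $d$ is live if its lead is
positive. Candidate $c$ is a \emph{Condorcet winner} if no opponent is live.
All our results hold under either convention.\footnote{The introduction
of~\cite{CH} uses the strict convention. The formal definitions there use the
weak one: the deficit against $d$ is the positive part of $d$'s lead. (The
``$\min$'' in that definition is a misprint for ``$\max$.'')}

\subsection{Edit-based scores}
A \emph{swap} exchanges two adjacent candidates in one ranking, and a
\emph{deletion} removes one voter. The \emph{Dodgson score} (respectively,
\emph{Young score}) of $c$ is the least number of swaps (respectively,
deletions) that make $c$ a Condorcet winner.

An edit of either kind yields one \emph{deficit reduction} for each live
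opponent whose lead it lowers. The \emph{gain} of a sequence of edits is the
number of deficit reductions it yields. Its \emph{marginal cost} is its length
divided by its gain, or $\infty$ if the gain is zero.

\subsection{The greedy framework}
Both rules of~\cite{CH} have the following form, with ties broken arbitrarily.
\begin{quote}\ttfamily
Input: a profile and a candidate $c$.\\
1. while some opponent is live\\
2. \hspace*{1.5em}apply a legal move of least marginal cost\\
3. output the total number of edits made
\end{quote}
Each execution of line~2 is a \emph{round}. In Marginal-Cost-Greedy-Dodgson the
legal moves are \emph{lifts}: a lift of length $\ell\ge1$ raises $c$ by $\ell$
places in one ranking, using $\ell$ swaps. Its gain is the number of live
opponents that $c$ passes. In Marginal-Cost-Greedy-Young the legal moves are
single deletions.

\section{Approximating Dodgson's rule}
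Let $q=\lfloor n/2\rfloor+1$ under the strict convention and
$q=\lceil n/2\rceil$ under the weak one. The numbers of pairwise votes that $c$
still needs, against $d$ and in total, are
\[
\need(P,d)=\max\{0,\;q-|\{i : c>_i d\}|\},\qquad
\need(P)=\sum_{d\ne c}\need(P,d).
\]
An opponent $d$ is live exactly when $\need(P,d)>0$, so a lift of gain $g$
lowers the total need by exactly $g$.

\begin{theorem}\label{t:time}
Marginal-Cost-Greedy-Dodgson makes $c$ a Condorcet winner after $O(n^2m^2)$
operations on integers of $O(\log(nm))$ bits.
\end{theorem}
\begin{proof}
Since $q\le n$, a live opponent is above $c$ in some ranking, so in every round
some lift has positive gain. Each round therefore lowers the total need, which
starts at no more than $n(m-1)$. A round takes $O(nm)$ operations: find the
live opponents, then scan each ranking upward from $c$, counting the live
opponents passed and remembering the best lift seen.
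\end{proof}

At unit cost per operation this is $O(N^2)$ on inputs of length $N$, which is
within the $O(N^2\log N)$ bound of~\cite{CH}.

For the approximation bound we need one standard fact about swaps. It takes the
place of the normal form used in~\cite{CH}.

\begin{proposition}\label{p:distance}
If $d$ stands $\ell$ places above $c$ in a ranking, then it takes at least
$\ell$ swaps in that ranking to put $c$ above $d$.
\end{proposition}
\begin{proof}
Consider the first swap that exchanges $c$ and $d$. Just before it, they are at
distance $1$. Each earlier swap changes their distance by at most one, so there
are at least $\ell-1$ earlier swaps.
\end{proof}

\begin{theorem}\label{t:main}
If $c$ has Dodgson score $x$, then the output of Marginal-Cost-Greedy-Dodgson
is at least $x$ and at most $H_{m-1}\,x\le(\ln m+1)\,x$.
\end{theorem}
\begin{proof}
The lower bound holds because the algorithm makes $c$ a Condorcet winner. For
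the upper bound, fix $x$ swaps that turn the input profile $P$ into a profile
$P^*$ in which $c$ is a Condorcet winner, and let $x_i$ of them be in voter
$i$'s ranking. List the $n(m-1)$ quotients
\[
x_i/k\qquad(1\le i\le n,\quad 1\le k\le m-1),
\]
with repetitions, as $u_1\ge u_2\ge\cdots\ge u_{n(m-1)}\ge0$. Their sum is
$H_{m-1}\,x$.

Consider a round that starts from a profile $Q$ with $\need(Q)=D$ and chooses a
lift of marginal cost $r$. We claim that
\begin{equation}\label{e:claim}
r\le u_D.
\end{equation}
Let $G_i$ be the set of opponents, live in $Q$, that voter $i$ ranks above $c$
in $Q$ but below $c$ in $P^*$, and let $g_i=|G_i|\le m-1$. Against a live
opponent $d$, candidate $c$ has $q-\need(Q,d)$ votes in $Q$ and at least $q$
votes in $P^*$. So $d$ lies in at least $\need(Q,d)$ of the sets $G_i$, and
summing over $d$ gives
\[
g_1+\cdots+g_n\ge D.
\]
If $g_i>0$, the algorithm could lift $c$ just past the highest member of $G_i$
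in voter $i$'s current ranking, gaining at least $g_i$. This lift has length at
most $x_i$: that opponent stood at most $x_i$ places above $c$ in $P$, by
Proposition~\ref{p:distance}, and since then the algorithm has only raised $c$.
Hence $r\le x_i/g_i$, and so the $g_i$ quotients $x_i/1,\ldots,x_i/g_i$ are all
at least $r$. Over all voters, at least $D$ entries of the list are at least
$r$, which proves~\eqref{e:claim}.

If the round lowers the total need from $D$ to $D'$, then the number of swaps
it makes is
\[
r\,(D-D')\le u_D\,(D-D')\le u_{D'+1}+\cdots+u_D.
\]
The next round starts at $D'$, so different rounds use disjoint parts of the
list. The output is therefore at most the sum of the list, $H_{m-1}\,x$.
\end{proof}

\section{Approximating Young's rule}
Covey and Homan also state that Marginal-Cost-Greedy-Young is an
$O(\log m)$-approximation of the Young score~\cite[Theorem~5]{CH}, appealing to
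an analogy with the Dodgson case. The analogy fails because a deletion, unlike
a lift, can bring an opponent back to life. In fact no function of $m$ bounds
the ratio.

\begin{theorem}\label{t:young}
For every integer $t\ge1$ there is a profile with ten candidates in which $c$
has Young score at most $6$, but Marginal-Cost-Greedy-Young makes at least $2t$
deletions, however it breaks ties.
\end{theorem}
\begin{proof}
Take the weak convention first. Split nine opponents into sets $A_1$, $A_2$,
and $Z$ of size three, and let $A=A_1\cup A_2$. The \emph{type} of a voter is
the set of opponents it ranks above $c$. Take $t$ voters of type $A$, $t$
voters of type $Z$, and six \emph{special} voters, one of type
$A_j\cup(Z\setminus\{z\})$ for each $j\in\{1,2\}$ and $z\in Z$.

The voters of types $A$ and $Z$ cancel each other, so deleting the six special
voters makes every lead zero. Thus the Young score is at most $6$.

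Each member of $A$ is above $c$ for three special voters, and each member of
$Z$ for four. So initially the leads are $0$ on $A$ and $2$ on $Z$, and only
the members of $Z$ are live. Deleting a voter of type $Z$ gains $3$, a special
voter $2$, and a voter of type $A$ nothing. The algorithm deletes a voter of
type $Z$, after which every lead is $1$. Now deleting a voter of type $A$ gains
$6$, a special voter $5$, and a voter of type $Z$ only $3$. The algorithm
deletes a voter of type $A$, which restores the initial leads. This pair of
rounds occurs $t$ times.

For the strict convention, add one voter who ranks $c$ first. This lowers every
lead by one, so the same opponents are live at each stage above. Deleting the
new voter gains nothing, and the argument is otherwise unchanged.
\end{proof}

\section{Conclusion}
The harmonic guarantee for the greedy Dodgson rule comes down to one count:
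when $D$ votes are still needed, at least $D$ of the quotients $x_i/k$ are as
large as the current marginal cost. The count uses the fact that raising $c$
never undoes earlier progress, and Theorem~\ref{t:young} shows that the greedy
framework can fail when edits lack this property. Which other natural kinds of
edits admit a count of this sort?

\end{document}
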